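# Minimax Regret of Concurrent Experiment Schedules in Noisy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Running experiments concurrently saves time, but each must then be chosen with less information. Azimi, Fern and Fern measured this information by cumulative prior experiments (CPE) and left open how to account for diminishing returns. We answer this question for worst-case regret under Gaussian noise, over functions with known local smoothness and near-optimality dimension zero. In this setting we prove three results. 1) The minimax regret of every fixed schedule is, up to constants, the inverse square root of a recursively defined *effective number of experiments*. 2) For every budget, number of labs, horizon and known i.i.d. duration distribution, an explicit formula gives the optimal regret. It is tight up to constants among policies whose start times ignore observed outcomes, and up to the square root of a logarithm among all policies. 3) With $n$ experiments and $n$ labs, the fully sequential rate $n^{-1/2}$ is attainable within a fixed horizon if and only if the duration CDF satisfies $\int_0\log\log(e/F(t))\,dt<\infty$. The first result extends to positive near-optimality dimension, with a different exponent and logarithmic factors.

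## 1 Introduction

Suppose an unknown function $f$ must be maximized using at most $n$ noisy experiments. There are $l$ labs, each experiment takes a random time, and an answer is due at time $h$. Waiting for results leads to better experiments, while the deadline forces experiments to overlap. We ask how much regret this overlap costs.

Azimi, Fern and Fern [1] introduced this problem. Since the optimal policy was out of reach, they optimized a surrogate, CPE, which counts the pairs of experiments in which one finishes before the other starts. CPE correlated with regret in their benchmarks. They noted that it misses diminishing returns, both in the number of prior experiments and in the batch size, and they left the quantification of these effects open.

Later theory treats particular kinds of schedules. For Gaussian process methods there are upper bounds under bounded concurrency [3, 13], and under random durations when labs are kept busy or synchronized [7]. For batched bandits, $O(\log\log n)$ batches give nearly optimal cumulative regret [12, 4, 8]. Feng et al. [5] obtain a similar result for simple regret under a deterministic error bound.

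The closest work is by Liu, Shu and Wang [10]. For functions with a nondegenerate peak, they obtain simple regret $O(\sqrt{\log n/n}\,\log\log n)$ with high probability, using $O(\log\log n)$ batches. Their lower bounds concern cumulative regret. For arbitrary delays, Liu, Chen and Huang [9] give an upper bound on cumulative regret in terms of the total delay, which equals $\binom n2-\mathrm{CPE}$. To our knowledge, earlier work determines neither the simple regret of an arbitrary schedule nor the optimal regret under the constraints of [1].

We do both for a standard class of functions, those with known local smoothness and near-optimality dimension zero, under Gaussian noise. Section 3 defines the effective number of experiments (ENE) and shows that it determines the minimax regret of every fixed schedule up to constants. One selection rule attains this regret on all schedules (Section 4). Sections 5 and 6 give a scheduler and a nearly matching lower bound for all policies. Section 7 shows that random durations can remove the need for a growing horizon. With unit durations, the sequential rate needs $h$ of order $\log\log n$. With the truncated normal durations of [1] and enough labs, any fixed $h>0$ suffices.

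## 2 Problem Setup

Let $\mathcal X=[0,1]^d$. An experiment at $x$ returns $f(x)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma>0$. The *level-$i$ cells* are the dyadic cubes of side $2^{-i}$, with boundaries assigned so that they form nested partitions. Fix $\alpha>0$ and $\zeta\in[0,d)$, and put $\varepsilon_i=2^{-\alpha i}$. The class $\mathcal F$ consists of the measurable functions with a maximizer $x^*$, of value $f^*$, such that

- **(A1)** $f(x)\ge f^*-\|x-x^*\|_\infty^\alpha$ for all $x$;
- **(A2)** for every $i\ge0$, the set $\{f\ge f^*-\varepsilon_i\}$ meets at most $K2^{\zeta i}$ level-$i$ cells.

These are the usual local smoothness and near-optimality conditions [2, 14, 6]. We assume $K\ge K_0(d,\alpha)$, a constant given in Appendix A.2.

Our main case is $\zeta=0$. Up to scaling and the choice of $K$, it contains the nondegenerate functions of [10] on the cube. With $\alpha=2$ it contains every $C^2$ function whose global maximizers are interior and have nonsingular Hessians.

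Durations are i.i.d. copies of a variable $D\in(0,\infty)$ with known CDF $F$, independent of everything else. A *policy* starts at most $n$ experiments, runs at most $l$ at once, and cannot terminate them. Its decisions depend on the history, which includes a random seed. At time $h$ it outputs a point $\hat x$, and unfinished experiments are lost. Its regret is $\mathbb E[f^*-f(\hat x)]$. We write $R^*(n,l,h,F)$ for the minimax regret over $\mathcal F$.

A policy is *outcome-blind* if its start times depend only on earlier completion times and its seed. Its inputs may still depend on outcomes. All the schedulers in [1] are of this kind.

An *execution* $E$ is a finite list of start and completion times. Let $s_e$ be the start time of experiment $e$, and let $\mathcal O(t)$ be the set of experiments completed by time $t$. Let $R(E)$ be the minimax regret when $E$ is fixed and known, so that only the inputs and $\hat x$ are chosen.

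Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $d,\alpha,\zeta,K,\sigma$.

## 3 Overview of General Approach

Like [1], we separate scheduling from selection. Put $\gamma=(d-\zeta)/(d+2\alpha)\in(0,1)$ and define

$$W(t)=1+\sum_{e\in\mathcal O(t)}W(s_e)^\gamma,\qquad \mathrm{ENE}(E)=W(h)^{1-\gamma}.\tag{1}$$

For intuition, take $\zeta=0$ and view $W$ as the density of completed experiments near $x^*$. A cell of side $r$ holds $Wr^d$ of them. This is enough to detect a difference of $r^\alpha$ when $Wr^{d+2\alpha}\ge1$. A new experiment can therefore be aimed at a region of volume $W^{-\gamma}$, and it adds $W^\gamma$ to the density.

A batch of size $k$ raises ENE from $x$ to $x(1+k/x)^{1-\gamma}$. The gain is concave in $k$. It also increases with $x$, but saturates at $(1-\gamma)k$. These are the two kinds of diminishing returns anticipated in [1].

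**Theorem 1.** *Let $E$ be any execution.*

*(a) If $\zeta=0$, then $R(E)\asymp\mathrm{ENE}(E)^{-1/2}$.*

*(b) If $\zeta>0$, put $\rho=\alpha/(2\alpha+\zeta)$ and $L=1+\log\mathrm{ENE}(E)$. Then*
$$cL^{-3\rho}\,\mathrm{ENE}(E)^{-\rho}\le R(E)\le CL^{1/2}\,\mathrm{ENE}(E)^{-\rho}.$$

*Algorithm 1 attains the upper bounds without knowing $E$ in advance. The lower bound in (a) holds on average under one prior that does not depend on $E$.*

A sequential execution has $\mathrm{ENE}\asymp n$. The next result relates ENE to stages and to CPE.

**Proposition 1.** *Suppose all $n$ experiments of $E$ complete by time $h$, and let $N\ge1$.*

*(a) If $E$ consists of $N$ batches, each finished before the next starts, then $\mathrm{ENE}(E)\le(1+n)^{1-\gamma^N}$.*

*(b) If $\mathrm{CPE}(E)>(1-1/N+\delta)n^2/2$ with $\delta>0$, then $\mathrm{ENE}(E)\ge\big(\delta n/(2N+2)\big)^{1-\gamma^{N+1}}$.*

High CPE therefore guarantees low regret, in agreement with the correlation reported in [1]. However, CPE can rank schedules incorrectly. Five equal batches have CPE $2n^2/5$ and ENE at most $(1+n)^{1-\gamma^5}$. Running half the experiments sequentially and the rest as one batch gives a smaller CPE, below $3n^2/8$, but $\mathrm{ENE}\asymp n$. The second schedule has polynomially smaller regret.

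## 4 Selecting Experiments

Elimination methods pay a logarithmic factor to ensure that $x^*$ is never discarded. Our rule discards nothing. It keeps some probability on coarse levels and poorly ranked cells, which lets it recover from early mistakes.

Call a level-$i$ cell *ready* once it contains $q_i=\lceil\varepsilon_i^{-2}\rceil$ completed experiments. Its *score* is the mean outcome of the first $q_i$ of them to complete. Let $j(t)$ be the largest integer $j$ with $2^{(d+2\alpha)j}\le W(t)$.

---

**Algorithm 1** Selection and recommendation.

To select an experiment at time $t$:

1. Draw $i\in\{0,\dots,j(t)\}$ with probability proportional to $2^{\alpha i}$.
2. Draw $r\in\{1,2,\dots\}$ with probability proportional to $(r+2^{\zeta i})^{-2}$.
3. Sample uniformly from the ready level-$i$ cell with the $r$-th largest score. If there is none, sample uniformly from $\mathcal X$.

To recommend at time $h$:

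1. Put $J=j(h)$, $\kappa=\sqrt{1+\zeta J}$ and $b_i=\kappa\varepsilon_i^2/\varepsilon_J$.
2. Among ready cells of levels $i\le J$, choose one that maximizes its score minus $b_i$.
3. Return one of its first $q_i$ inputs uniformly at random. If nothing has completed, return any point.

---

## 5 Offline Scheduling

In Sections 5–7 we assume $\zeta=0$. Put $m=\min\{n,l\}$. A *plan* is a list of $N\ge0$ positive stage lengths $t_1,\dots,t_N$, numbered backward so that stage 1 runs last. Define the *efficiency*

$$\eta(t)=\sup_{N,\ t_1+\dots+t_N\le t}\ m^{-\gamma^N}\prod_{k=1}^NF(t_k)^{(1-\gamma)\gamma^{k-1}}\ \in[1/m,1].\tag{2}$$

We call the expression under the supremum the *value* of the plan. Its first factor penalizes having few stages, and the product penalizes short ones.

To run a plan, start $n_k=\lfloor m2^{-k-1}\rfloor$ experiments in stage $k$, on labs not used before. Move on after time $t_k$, whether or not they have finished. This uses at most $\lfloor m/2\rfloor$ labs and experiments.

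**Proposition 2.** *If a plan of value $v>0$ ends by time $t$, then $\mathbb E\,W(t)^{-(1-\gamma)}\le C/(mv)$.*

Unlike the uniform stages that maximize CPE, these stages grow geometrically. Early stages can be so short that most of their experiments overrun, because early losses are discounted in (2).

## 6 Online Scheduling

Once the efficiency is constant, it becomes nearly optimal to keep labs busy. Define the *warm-up time* $\tau$ and the *throughput* $U$ of a lab by

$$\tau=\inf\{t\ge0:\eta(t)\ge1/4\},\qquad U(u)=\frac{u}{\mathbb E\min\{D,u\}},\qquad U(0)=1.$$

The function $U$ is continuous and nondecreasing, and $U(2u)\le2U(u)$. The *effective budget* is

$$n^*=\min\big\{n,\ m\,\eta(h)\,U((h-\tau)_+)\big\}.\tag{3}$$

---

**Algorithm 2** Staged warm-up followed by eager execution.

1. Put $t_0=\min\{h,(\tau+h)/2\}$.
2. Run a plan of total length at most $t_0$ and value at least $\eta(t_0)/2$.
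3. From time $t_0$, keep $\lceil m/2\rceil$ unused labs busy until $\lceil n/2\rceil$ further experiments have started or time runs out.

Inputs and the recommendation are chosen by Algorithm 1.

---

**Theorem 2.** *Let $\zeta=0$. The following hold for all $n,l,h$ and $F$.*

*(a) Algorithm 2 is outcome-blind and has regret at most $C/\sqrt{n^*}$ on every $f\in\mathcal F$.*

*(b) Every policy has worst-case regret at least $c\big/\sqrt{n^*\,(1+\log(1/\eta(h)))}$.*

*(c) Every outcome-blind policy has worst-case regret at least $c/\sqrt{n^*}$. If durations are deterministic, so does every policy.*

The gap between (a) and (b) is at most of order $\sqrt{1+\log m}$, and it is constant whenever $h>\tau$. No tail or log-concavity assumption is made on $F$.

For example, take unit durations and $4\le l\le n$. Then $\tau=\lceil\log_{1/\gamma}\log_4l\rceil$, and

$$R^*\asymp\begin{cases}l^{-(1-\gamma^{\lfloor h\rfloor})/2},&h<\tau,\\ \min\{n,\ l(1+h-\tau)\}^{-1/2},&h\ge\tau.\end{cases}$$

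With $l=n$, this gives the minimax simple regret for every number of batches, up to constants, even when batch sizes are chosen adaptively.

## 7 Fixed Horizons

We now fix $h$ and $F$, and let $l=n$ grow. The *constant-rate scheduler* starts experiment $i$ at time $(i-1)h/n$. It does not need to know $F$.

**Theorem 3.** *Let $\zeta=0$, and fix $h>0$ and $F$. The following are equivalent, where the implied constants may depend on $h$ and $F$.*

1. *$R^*(n,n,h,F)=O(n^{-1/2})$.*
2. *The constant-rate scheduler with Algorithm 1 has worst-case regret $O(n^{-1/2})$.*
3. *$\int_0^h\log\log(e/F(t))\,dt<\infty$, where the integrand is infinite when $F(t)=0$.*

The condition concerns only the shortest durations and does not depend on $h$. It holds for exponential, gamma and log-normal durations, and for normal durations truncated at zero. It fails when durations are bounded away from zero. If $F(t)=\exp(-\exp(t^{-\beta}))$ near zero, it holds exactly when $\beta<1$.

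The continuum version of (1) is a Volterra equation with a power nonlinearity. Mydlarczyk [11] characterized when the corresponding inequality has a nonzero solution, and our integral test is the counterpart of that criterion. Our contribution is its equivalence to a statement about regret over all policies.

Theorem 3 also shows a cost of the safety requirement in [1]. There, a staged schedule is *$p$-safe* if, with probability at least $p$, every experiment finishes within its stage. Let $\mu=\inf\{u:F(u)\ge1/2\}$. A $p$-safe schedule has at most $\log_2(1/p)$ stages shorter than $\mu$, hence at most $N=h/\mu+\log_2(1/p)$ stages in all. By Proposition 1(a) and Theorem 1(a), its worst-case regret is at least $cp(1+n)^{-(1-\gamma^N)/2}$. For fixed $p$, this is polynomially worse than the constant-rate scheduler whenever the integral converges.

## 8 Summary and Future Work

For Gaussian noise and near-optimality dimension zero, the recursion (1) determines the minimax regret of every fixed schedule. Optimizing it gives a nearly optimal policy for the problem of [1], for every duration distribution.

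Several questions remain. We do not know whether outcome-dependent start times can exploit the gap in Theorem 2(b), or what the exact logarithms are when $\zeta>0$. Our selection rule needs $\alpha$ and $\zeta$, and our constants can grow quickly with $d$. Finally, the results are minimax over $\mathcal F$, and a particular Gaussian process prior may allow smaller regret.

## A Proofs

### A.1 Theorem 1: upper bounds

Fix $E$ and $f\in\mathcal F$. Let $Q_i^*$ be the level-$i$ cell containing $x^*$. For a level-$i$ cell $Q$, put $\Delta(Q)=\inf_Q(f^*-f)$. Let $\xi_Q$ be the mean noise of the first $q_i$ experiments completed in $Q$, padded with independent noise if there are fewer. Each input is chosen before its noise is revealed, so $\xi_Q\sim N(0,\sigma^2/q_i)$.

With $Q$ ranging over level $i$, define

$$\Lambda_i=1+2^{-\zeta i}\,\#\{Q:\xi_Q-\Delta(Q)\ge\xi_{Q_i^*}-\varepsilon_i\},$$
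$$Y_i=\max\Big\{|\xi_{Q_i^*}|,\ \max_Q\big(\xi_Q-\Delta(Q)/2\big)\Big\}.$$

By (A1), whenever $Q_i^*$ is ready, its rank $r$ satisfies $1+r2^{-\zeta i}\le\Lambda_i$.

**Lemma 1.** *Each moment of $\Lambda_i$ is bounded uniformly in $i$, $E$ and $f$. Also $\mathbb EY_i^4\le C(1+\zeta i)^2\varepsilon_i^4$.*

*Proof.* For $u\ge1$, at most $Cu^{d/\alpha}2^{\zeta i}$ level-$i$ cells have $\Delta(Q)<u\varepsilon_i$. To see this, put $k=\lceil\alpha^{-1}\log_2u\rceil$ and apply (A2) at level $i-k$. If $k>i$, count all cells instead.

Let $Z(u)$ count the cells with $\xi_Q-\Delta(Q)/2>u\varepsilon_i$. The Gaussian tail bound and the preceding count give

$$\mathbb EZ(u)\le e^{-u^2/2\sigma^2}\sum_Qe^{-\Delta(Q)^2/8\sigma^2\varepsilon_i^2}\le C2^{\zeta i}e^{-u^2/2\sigma^2}.$$

Hence $P(Y_i>u\varepsilon_i)\le C2^{\zeta i}e^{-u^2/2\sigma^2}$, which proves the second claim.

If $\xi_{Q_i^*}\ge-u\varepsilon_i$, each cell counted in $\Lambda_i$ either has $\Delta(Q)\le6u\varepsilon_i$ or is counted in $Z(u)$. Markov's inequality gives $P(\Lambda_i>Cu^{d/\alpha})\le Ce^{-u^2/2\sigma^2}$. ∎

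Let $I(t)$ be the largest $i\le j(t)$ such that $Q_i^*$ is ready at time $t$, or $0$ if there is none. It is nondecreasing in $t$. Define the lag $G(t)=j(t)-I(t)$.

**Lemma 2.** *$\mathbb E\,2^{2\alpha G(h)}\le C$.*

*Proof.* Put $\delta(g)=\sup_{t\le h}P(G(t)>g)$ and $\lambda=(d+5\alpha/4)/(d+\alpha)>1$. We show that for real $g\ge1$,

$$\delta(g)\le2\delta(\lambda g)+C2^{-3\alpha g}.\tag{4}$$

Fix $t$ and put $k=j(t)-\lfloor g\rfloor$. We may assume $k\ge1$, since otherwise $G(t)\le g$.

Call $e\in\mathcal O(t)$ *good* if $G(s_e)\le\lambda g$ and $\Lambda_i\le2^{\alpha g/8}$ for all levels $i\in[j(s_e)-\lambda g,\,j(s_e)]$. By Lemma 1, $e$ fails to be good with probability at most $\delta(\lambda g)+C2^{-3\alpha g}$. The weights $W(s_e)^\gamma$ are deterministic and sum to $W(t)-1\ge W(t)/2$. By Markov's inequality, the good experiments carry at least half this weight, except with probability $2\delta(\lambda g)+C2^{-3\alpha g}$.

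Let $p_e$ be the conditional probability, at the moment $e$ is selected, that its input lies in $Q_k^*$. Suppose $G(t)>g$. Then $i=I(s_e)\le I(t)<k$ for every $e\in\mathcal O(t)$.

Algorithm 1 draws level $i$ with probability at least $c2^{-\alpha G(s_e)}$. It then samples from $Q_i^*$ with probability at least $2^{-\zeta i}\Lambda_i^{-2}$. Since $2^{(d-\zeta)j(s_e)}\ge cW(s_e)^\gamma$, every good $e$ satisfies

$$p_e\ge c\,2^{-\alpha G(s_e)-\zeta i-d(k-i)}\Lambda_i^{-2}\ge c\,2^{-dk}\,W(s_e)^\gamma\,2^{-(d+3\alpha/2)g}.$$

If the good experiments carry half the weight, then $W(t)\ge2^{(d+2\alpha)j(t)}$ gives $\sum_ep_e\ge cq_k2^{\alpha g/2}$. Yet fewer than $q_k$ of these inputs lie in $Q_k^*$, because that cell is not ready.

Taken in order of selection, the partial products of $\exp(p_e/2-\mathbf 1\{x_e\in Q_k^*\})$ form a supermartingale. So these two events occur together with probability at most $\exp(q_k-cq_k2^{\alpha g/2}/2)$. This is at most $2^{-3\alpha g}$ once $g$ exceeds a constant. Enlarging $C$ to cover smaller $g$ proves (4).

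Since $\delta(g)=0$ for $g\ge j(h)$, iterating (4) gives

$$\delta(g)\le C\sum_{r\ge0}2^r2^{-3\alpha\lambda^rg}\le C2^{-3\alpha g}.$$

The lemma follows. ∎

We now bound the regret. If nothing has completed, then $\mathrm{ENE}=1$ and the regret is at most 1. Otherwise let $\hat Q$ be the recommended cell, of level $\hat\imath$, and let $\bar\Delta\ge\Delta(\hat Q)$ be the mean regret of its first $q_{\hat\imath}$ inputs.

Put $I=I(h)$. Comparing $\hat Q$ with $Q_I^*$ gives $\bar\Delta\le\xi_{\hat Q}-b_{\hat\imath}+\varepsilon_I+Y_I+b_I$. Since $\varepsilon_I\le b_I$,

$$\bar\Delta/2\le3b_I+2\sum_{i\le J}(Y_i-b_i)_+.$$

Lemma 2 gives $\mathbb Eb_I\le C\kappa\varepsilon_J$. Lemma 1 gives

$$\mathbb E(Y_i-b_i)_+\le\mathbb EY_i^4/b_i^3\le C\kappa\varepsilon_J2^{-2\alpha(J-i)}.$$

The regret is therefore at most $C\kappa\varepsilon_J\le C\kappa\,\mathrm{ENE}^{-\alpha/(2\alpha+\zeta)}$. This proves both upper bounds. ∎

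### A.2 Theorem 1: lower bounds

**The prior.** Build a random tree $T$ of cells with $|T_k|=2^{\lfloor\zeta k\rfloor}$ cells at level $k$. Each cell of $T_k$ independently keeps a uniformly random set of $|T_{k+1}|/|T_k|$ of its $2^d$ children. Let $Q_0\supset Q_1\supset\cdots$ be a uniformly random path in $T$, with limit point $x^*$. When $\zeta=0$, this path is the whole tree.

For a level-$k$ cell $Q$, let $Q^+$ be the union of the at most $5^d$ level-$k$ cells within two steps of $Q$ in each coordinate. Let $\psi_Q$ be a smooth $[0,1]$-valued bump. It equals 1 within sup-distance $2^{-k}$ of $Q$ and vanishes beyond distance $\frac32 2^{-k}$. With $a=(1-2^{-\alpha})/2$, put

$$f_T=a\sum_{k\ge1}\varepsilon_k\Big(1-\prod_{Q\in T_k}(1-\psi_Q)\Big).$$

The $k$-th term is maximal within distance $2^{-k}$ of $x^*$, so $f^*-f_T(x)\le\frac12\|x-x^*\|_\infty^\alpha$. Outside $\bigcup_{Q\in T_k}Q^+$ the regret is at least $a\varepsilon_k$. Choose an integer $k_0$ with $a2^{\alpha k_0}>1$. Taking $k=i-k_0$ verifies (A2) with $K_0=5^d2^{dk_0}$, and the case $i\le k_0$ is trivial. Hence $f_T\in\mathcal F$.

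**Resampling.** Fix any policy, and let $P$ be the joint law when it runs on $f_T$. Let $N_k(t)$ count the experiments completed by time $t$ with input in $Q_k^+$.

Form $T'$ by independently resampling the tree below $Q_k$. Let $P_k$ be the law when the policy runs on $f_{T'}$, while the path remains that of $T$. Under $P_k$:

- the history and $Q_k$ have the same joint law as under $P$;
- given these, $Q_{k+j}$ is uniform among the $2^{dj}$ descendants of $Q_k$.

The two functions agree outside $Q_k^+$ and differ by at most $\varepsilon_k$. By the chain rule, the divergence up to time $t$ satisfies $\mathrm{KL}(P\|P_k)\le\varepsilon_k^2\,\mathbb EN_k(t)/2\sigma^2$. The squared Hellinger distance is at most this divergence. So every event $B$ determined by the path and the history at time $t$ satisfies

$$\sqrt{P(B)}\le\sqrt{P_k(B)}+C\varepsilon_k\sqrt{\mathbb EN_k(t)}.\tag{5}$$

For an arbitrary depth $H$, put $\omega(t)=1+\max_{k\le H}2^{dk}\,\mathbb EN_k(t)$. This is finite. All our bounds on $\omega$ will be independent of $H$, so they control every level.

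**Lemma 3.** *Let $\zeta=0$.*

*(a) If an event $B$ and a point $z$ are determined by the history at time $t$, then for $k\le H$,*
$$P(B,\ z\in Q_k^+)\le C\,2^{-dk}P(B)^{1-\gamma}\omega(t)^\gamma.$$

*(b) If $\mathbb EN_k(h)\le2^{-dk}A+\nu$ for all $k$, where $A\ge1$ and $\nu\ge0$, then the average regret is at least $c(A^{1-\gamma}+\nu)^{-1/2}$.*

*Proof.* (a) Write $p=P(B)>0$, $\omega=\omega(t)$ and $\beta_k=2^{dk}P(B,z\in Q_k)$. The two properties of $P_k$ give $P_k(B,z\in Q_{k+1})=2^{-d}P(B,z\in Q_k)$. So (5) yields

$$\sqrt{\beta_{k+1}}\le\sqrt{\beta_k}+C\varepsilon_k\sqrt\omega.$$

Let $k_1$ be the largest integer with $2^{(d+2\alpha)k_1}\le\omega/p$. For $k\le k_1$ we have $\beta_k\le2^{dk}p\le p^{1-\gamma}\omega^\gamma$. For larger $k$, sum the increments and use $\varepsilon_{k_1}^2\omega\le Cp^{1-\gamma}\omega^\gamma$. To pass from $Q_k$ to $Q_k^+$, apply this bound to the centers of the at most $5^d$ level-$k$ cells around $z$.

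(b) We have $P_k(\hat x\in Q_{k+5}^+)\le(5/32)^d<1/4$. Take the least $k$ with $C\varepsilon_k\sqrt{2^{-dk}A+\nu}\le1/4$, where $C$ is the constant in (5). Then $P(\hat x\in Q_{k+5}^+)\le9/16$, so the regret is at least $c\varepsilon_k$. Since $\varepsilon_k^22^{-dk}=\varepsilon_k^{2/(1-\gamma)}$, minimality of $k$ gives $\varepsilon_k^2\ge c/(A^{1-\gamma}+\nu)$. ∎

**The case $\zeta=0$.** For a fixed execution, Lemma 3(a) gives

$$\omega(t)\le1+C\sum_{e\in\mathcal O(t)}\omega(s_e)^\gamma,$$

where we may take $C\ge1$. Induction over completion times gives $\omega(t)\le C^{1/(1-\gamma)}W(t)$. Lemma 3(b) with $\nu=0$ finishes the proof. ∎

**The case $\zeta>0$.** Here a policy can concentrate on a few branches, so we replace expectations by high-probability bounds. Let $C_1$ and $H_0$ be large constants. Let $H\ge H_0$ be the least integer such that $2^{(d+2\alpha)H}\ge AW(h)$, where $A=C_1H^{3/(1-\gamma)}$. Then $\log W(h)\le CH$ and $H=O(L)$.

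Let $\Gamma_k(t)$ be the event that $N_i(t)\le A2^{-di}W(t)$ for all $0\le i\le k$. It is determined by the history and $Q_k$.

Under $P$, the log-likelihood ratio of $P$ to $P_k$ at time $t$ is $Z+v/2$. Here $Z$ is a martingale with Gaussian increments and total conditional variance $v$. On $\Gamma_k(t)$ we have $v\le v_k:=\sigma^{-2}A2^{-(d+2\alpha)k}W(t)$. The exponential martingale bound gives, for $B\subseteq\Gamma_k(t)$ and $x>0$,

$$P(B)\le e^{v_k/2+x\sqrt{v_k}}P_k(B)+e^{-x^2/2}.\tag{6}$$

For a point $z$ determined at time $t$, put $\beta_k=2^{dk}P(\Gamma_{k-1}(t),z\in Q_k)$. Given $T$ and the history, $Q_k$ is uniform in $T_k$, so $\beta_k\le2\cdot2^{(d-\zeta)k}$. Using (6) with $x^2=4dH$ gives, for $k<H$,

$$\beta_{k+1}\le e^{v_k/2+\sqrt{4dHv_k}}\beta_k+e^{-H}.$$

Use the first bound up to the least $k$ with $2^{(d+2\alpha)k}\ge AHW(t)$, and the recursion after that. The remaining factors have a bounded product. Hence $\beta_k\le C(AHW(t))^\gamma$ for all $k\le H$.

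Let $\tilde N_k(t)$ count those experiments $e$ in $N_k(t)$ for which $\Gamma_H(s_e)$ holds. Then $\mathbb E\tilde N_k(t)\le C(AH)^\gamma2^{-dk}W(t)$. Apply Markov's inequality for each $k\le H$, at the largest value of $W$ in each of its $O(H)$ dyadic ranges. Except with probability $CH^2(AH)^\gamma/A$, which is at most $1/4$ for large $C_1$, we obtain $\tilde N_k(t)\le A2^{-dk}W(t)$ for all $k\le H$ and $t\le h$. On this event, induction over completion times gives $N_k=\tilde N_k$, so $\Gamma_H(h)$ holds.

Also $P(\hat x\in Q_H^+)\le5^d/|T_H|\le1/4$ for large $H_0$. Thus $B=\Gamma_H(h)\cap\{\hat x\notin Q_H^+\}$ has probability at least $1/2$.

Now run the policy on $f'=f_T+a\varepsilon_H\psi_{Q_H}$. This function satisfies (A1), and its near-optimal sets lie inside those of $f_T$, so $f'\in\mathcal F$. On $\Gamma_H(h)$, the variance term in the log-likelihood ratio is at most $\sigma^{-2}$. The argument for (6), with $x=2$, shows that $B$ has probability at least $c$ under $f'$. On $B$ the regret is at least $a\varepsilon_H\ge c(H^3\,\mathrm{ENE})^{-\rho}$. ∎

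### A.3 Propositions 1 and 2

*Proof of Proposition 1.* (a) The value $W_i$ after batch $i$ satisfies $W_i\le1+nW_{i-1}^\gamma\le(1+n)W_{i-1}^\gamma$, with $W_0=1$. Iterate.

(b) Put $q=\lceil\delta n/(2N+2)\rceil$ and $u_0=0$. Let $u_i$ be the first time by which $q$ experiments started at or after $u_{i-1}$ have completed. Then $W(u_i)\ge qW(u_{i-1})^\gamma$, so it suffices to show that $u_{N+1}$ exists.

Suppose it does not. Apart from at most $(N+1)(q-1)\le\delta n/2$ exceptions, every experiment starts before some $u_i$ and completes at or after it. Two experiments sharing such a $u_i$ overlap. There are at most $N$ such groups, so $\mathrm{CPE}\le(1-1/N)n^2/2+\delta n^2/2$, a contradiction. ∎

*Proof of Proposition 2.* Let $B_k$ count the experiments of stage $k$ that finish within it. These are independent $\mathrm{Bin}(n_k,F(t_k))$ variables. Stage $k$ raises $W$ from $w$ to at least $w+B_kw^\gamma\ge(1+B_k)w^\gamma$. Hence

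$$W(t)\ge\prod_k(1+B_k)^{\gamma^{k-1}}.$$

Now $\mathbb E(1+B_k)^{-1}\le1/((n_k+1)F(t_k))\le2^{k+1}/(mF(t_k))$. Independence and Jensen's inequality give

$$\mathbb EW(t)^{-(1-\gamma)}\le\prod_k\Big(\frac{2^{k+1}}{mF(t_k)}\Big)^{(1-\gamma)\gamma^{k-1}}\le\frac C{mv}.\qquad∎$$

### A.4 Theorem 2

**Part (a).** The execution is independent of the noise and of the selection rule. By Theorem 1, it suffices to show $\mathbb E\,\mathrm{ENE}^{-1/2}\le C/\sqrt{n^*}$. For $h\le\tau$ this follows from Proposition 2.

Let $h>\tau$, so that $\eta(t_0)\ge1/4$. Put $m'=\lceil m/2\rceil$ and $\theta=\min\{1,W(t_0)^{1-\gamma}/m'\}$. Proposition 2 gives $\mathbb E\theta^{-1}\le C$. Let $\nu$ be the number of eager experiments completed by time $h$. It is independent of $\theta$.

Let $a_1\le a_2\le\cdots$ be the weights $W(s_e)^\gamma$ of the eager experiments in starting order, and put $S_i=W(t_0)+a_1+\dots+a_i$. After any $i$ eager completions, $W\ge S_i$. Experiment $i+m'$ starts only after $i$ completions, so $S_{i+2m'}\ge S_i+m'S_i^\gamma$.

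Apply $(1+x)^{1-\gamma}\ge1+cx$ with $x=\theta m'S_i^{\gamma-1}\le1$. This gives $S_{i+2m'}^{1-\gamma}\ge S_i^{1-\gamma}+c\theta m'$. Therefore

$$\mathrm{ENE}\ge c\,\theta\,(m'+\nu).$$

Put $u=h-t_0$, and let $\nu_i$ count the completions that lab $i$ would make in time $u$ with no budget. Then $m'+\nu\ge\min\{n/2,\sum_i(1+\nu_i)\}$. Markov's inequality, applied to durations truncated at $u$, gives

$$P(1+\nu_i\le j)=P(D_1+\dots+D_j>u)\le j/U(u).$$

Hence $\mathbb E(1+\nu_i)^{-1/2}\le2U(u)^{-1/2}$. By convexity,

$$\mathbb E\Big(\sum_i(1+\nu_i)\Big)^{-1/2}\le2\,(m'U(u))^{-1/2}.$$

Since $U(u)\ge U(h-\tau)/2$, part (a) follows.

**Preliminaries for the lower bounds.** We may assume that only $m$ labs are used. Put $M=m^{1/(1-\gamma)}$, $v(t)=\eta(t)^{1/(1-\gamma)}$ and $V(t)=Mv(t)\ge1$. Appending a final stage to a plan shows that

$$V(t)\ge mF(u)V(t-u)^\gamma\qquad(0\le u\le t).\tag{7}$$

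Equivalently, $v(t)\ge F(u)v(t-u)^\gamma$. Recall the median $\mu>0$, for which $P(D<\mu)\le1/2\le F(\mu)$. Taking $u=\mu$ in (7) gives

$$V(t)\ge2V(t-\mu)\qquad\text{if }t\ge\mu\text{ and }\eta(t)<1/4.\tag{8}$$

Finally, a lab starts at least $r$ experiments in a fixed window $(s-\mu,s]$ with probability at most $2^{1-r}$. Indeed, the first $r-1$ must all have duration below $\mu$.

**Part (b) when $\eta(h)<1/4$.** Use the prior of Appendix A.2. Let $L_k(s)$ be the expected number of experiments *started* by time $s$ with input in $Q_k^+$.

Apply Lemma 3(a) to the $r$-th start of each lab in each window $(s-(i+1)\mu,\,s-i\mu]$, with $B$ the event that this start occurs. Summing over $r$, labs and windows gives

$$2^{dk}L_k(s)\le Cm\sum_{i\ge0,\ i\mu\le s}\omega(s-i\mu)^\gamma.\tag{9}$$

An experiment's duration is independent of its start time, its input and the path. So $\mathbb EN_k(t)=\mathbb E[L_k(t-D);D\le t]$.

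Define

$$\Phi(y)=y\Big(\frac2{1-\gamma}+\log\frac1y\Big)^{1/(1-\gamma)},\qquad S=\sup_{t\le h}\frac{\omega(t)}{M\Phi(v(t))}<\infty.$$

The function $\Phi(y)/\sqrt y$ is increasing on $(0,1]$. By (8), $\Phi(v(s-i\mu))\le2^{-i/2}\Phi(v(s))$. Substituting in (9) and using $mM^\gamma=M$ gives

$$\omega(t)\le1+CS^\gamma M\,\mathbb E\big[\Phi(v(t-D))^\gamma;D\le t\big].\tag{10}$$

Write $v=v(t)$ and $Y=\max\{v,\ v(t-D)^\gamma\mathbf 1_{D\le t}\}$. By (7) and monotonicity, $P(Y\ge y)\le v/y$. Since $Y\le1$, we get $\mathbb EY\le v(1+\log(1/v))$. As $Y\ge v$, the expectation in (10) is at most

$$\mathbb E\,\Phi(Y^{1/\gamma})^\gamma\le C\big(1+\log(1/v)\big)^{\gamma/(1-\gamma)}\,\mathbb EY\le C\Phi(v).$$

Thus $S\le1+CS^\gamma$, and so $S\le C$. Consequently

$$\omega(h)^{1-\gamma}\le Cm\,\eta(h)\big(1+\log(1/\eta(h))\big).$$

In this case $n^*=m\eta(h)$, and Lemma 3(b) finishes the proof.

**Part (b) when $\eta(h)\ge1/4$.** Here $h\ge\tau$ and $m\le4n^*$. If $\tau>0$, choose $t<\tau$ with $U(h-t)\le2U(h-\tau)$. The preceding case, with horizon $t$, gives $\omega(t)\le CM$. If $\tau=0$, take $t=0$, where $\omega(0)=1$.

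Put $u=h-t$. The experiments that one lab starts in $(t,h]$ satisfy $\sum_e\min\{D_e,u\}\le2u$. By Wald's identity, their expected number is at most $2U(u)$. The expected number of completions in $(t,h]$ is therefore at most

$$\nu=\min\{n,\ m+2mU(u)\}\le Cn^*.$$

Lemma 3(b) with $A=CM$ gives regret at least $c/\sqrt{n^*}$.

**Part (c).** Only the case $\eta(h)<1/4$ remains. If $D$ is deterministic, (7) gives $v(t-D)^\gamma\le v(t)$. The proof of (b) then works with $\Phi(y)=y$, which removes the logarithm.

Now consider an outcome-blind policy. We show that $W(h)\le CV(h)$ with probability at least $1/2$. Put

$$X(t)=\sum_{e\in\mathcal O(t)}V(s_e)^\gamma,\qquad\bar X(t)=\sum_{e:\,s_e\le t}V(s_e)^\gamma F(t-s_e).$$

Fix $t\le h$. By (7) and (8), a start in $(t-(i+1)\mu,\,t-i\mu]$ contributes at most $C2^{-\gamma i}V(t)/m$ to $\bar X(t)$.

Generate durations from a separate independent sequence for each lab and window. The numbers of starts are then dominated by independent geometric variables with mean at most 2. So $\bar X(t)\le CV(t)Z$, where $\mathbb EZ\le C$ and $\operatorname{Var}Z\le C/m$.

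If durations are revealed in starting order, $X(t)-\bar X(t)$ is a sum of martingale differences. Its second moment is at most $V(t)^\gamma\,\mathbb E\bar X(t)\le CV(t)^{1+\gamma}$.

Let $1\le j\le1+\log_2M$, and let $A$ be a large constant. If $V(t)<2^j$, Chebyshev's inequality gives

$$P\big(X(t)>A2^j\big)\le CA^{-2}\big(1/m+2^{-(1-\gamma)j}\big)\le CA^{-2}2^{-(1-\gamma)j}.$$

Since $X$ and $V$ are nondecreasing, the same bound holds for the supremum of $X(t)$ over $\{t\le h:V(t)<2^j\}$. Summing over $j$, with probability at least $1/2$ we have $X(t)\le2AV(t)$ for all $t\le h$.

On this event, induction in (1) gives $W(t)\le(1+2A)^{1/(1-\gamma)}V(t)$, so $\mathrm{ENE}\le Cn^*$. Condition on the seed and all durations. This fixes the execution and leaves the prior unchanged, so Theorem 1(a) gives the claim. ∎

### A.5 Theorem 3

Put $\ell(t)=\log(1/F(t))$, which is nonincreasing. Let $u(y)$ be the length of $\{t\in(0,h]:\ell(t)>y\}$. For any $A>0$ and $\lambda>1$, Tonelli's theorem shows that condition 3 is equivalent to

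$$\sum_{k\ge1}u(A\lambda^k)<\infty.\tag{11}$$

Clearly 2 implies 1.

**1 implies 3.** With $l=n$ we have $n^*\asymp n\eta(h)$. By Theorem 2(b), condition 1 forces $\eta(h)>e^{-A}$ for some $A>0$ and all $n$. So for every $n$ there is a plan of length at most $h$ with

$$\gamma^N\log n<A,\qquad(1-\gamma)\gamma^{k-1}\ell(t_k)<A\quad(k\le N).$$

The second inequality gives $u(A\gamma^{-k}/(1-\gamma))\le t_k$. The first forces $N\to\infty$ as $n\to\infty$. Hence $\sum_ku(A\gamma^{-k}/(1-\gamma))\le h$, which gives (11).

**3 implies 2.** By (11), we can choose $A$ with $\sum_ku(A\gamma^{-k/2})\le h/4$, because multiplying $A$ by $\gamma^{-1/2}$ deletes the first term of this series. Put

$$t_k=u(A\gamma^{-k/2})+h2^{-k-2}.$$

Then $\sum_kt_k\le h/2$ and $\ell(t_k)\le A\gamma^{-k/2}$.

Working backward from $h$, lay out consecutive intervals of lengths $2t_1,\dots,2t_N$. The constant-rate scheduler starts at least $\lfloor n2^{-k-2}\rfloor$ experiments in the first half of interval $k$. Each of them finishes inside that interval if its duration is at most $t_k$. The proof of Proposition 2 therefore gives

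$$\mathbb E\,\mathrm{ENE}^{-1}\le C\,n^{-(1-\gamma^N)}\exp\Big(\sum_{k\ge1}\gamma^{k-1}\ell(t_k)\Big).$$

The series converges and does not depend on $n$. Letting $N\to\infty$ gives $\mathbb E\,\mathrm{ENE}^{-1}=O(1/n)$. Theorem 1(a) and Jensen's inequality give condition 2. ∎
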